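# Convexity Cuts That No Short Linear Case Analysis Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares *convexity* (intersection) cuts for mixed 0-1 programs with disjunctive reasoning in a very general form. We introduce a class of admissible functions, containing the usual separable ones, in which a cut of prescribed 1-norm depth can be found, when one exists, by a polynomial-size linear program. We then show that there are simplex tableaux with $p$ binary rows and $2p-1$ continuous columns for which this class yields a cut of depth 1, whereas deriving any cut of depth above $2^{-p}$ through linear inequalities in the given variables takes $2^{\Omega(p)}$ applications of Farkas' lemma. This holds even if all propositional reasoning, and all reasoning about the binary variables alone, is free. The bound therefore covers branch-and-cut, dag-like resolution over cutting planes, and extended Frege reasoning over linear inequalities. For reasoning with polynomial inequalities of any fixed degree, a second family of mixed 0-1 systems requires $2^{(1-\varepsilon)p}$ steps, nearly matching complete enumeration. Both families have polynomial encoding length, are constructed probabilistically, and rely on continuous variables.

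## 1 Introduction

A *convexity cut* is obtained by following the edges of a simplex cone until they leave a convex set with no feasible point in its interior. The construction is due to Tuy [30], and was developed for integer programming by Balas [1], Glover [15] and others. One early choice of convex set was the octahedron circumscribed about the unit cube [2]; see [5] for later generalizations. Eckstein and Nediak [12] posed the choice of the set as an optimization problem whose objective is the depth of the cut. With $p$ binary variables, their problem has $p2^p$ parameters. They made it tractable by using either separable functions or two rows at a time, and they asked how cuts from more general sets relate to cuts from multivariate disjunctions.

For individual cuts, this relation was later worked out by Balas and Kis [3]. There remains the question of cost. A set with $2^p$ facets can sometimes be handled implicitly. Does it then give anything that a moderate number of small disjunctions cannot? The classical separations [4, 8] do not settle this, since they compare split cuts with cuts from three or four terms. In the opposite direction, two-row cuts for pure integer polytopes have polynomial split proofs [6]. We will also see that a separable cut, despite its $2^p$ facets, reduces to $2p+1$ linear programming arguments.

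Our setting is the simplex tableau

$$\mathbf{x}=\bar{\mathbf{x}}+\sum_{j=1}^{k}s_j\boldsymbol{\xi}^{(j)},\qquad \mathbf{s}\ge \mathbf{0},\qquad \mathbf{x}\in\{0,1\}^p. \tag{1}$$

We measure a derivation by the number of times it appeals to the infeasibility of a linear system. It may introduce any linear inequalities in the given variables and combine them by any Boolean connectives. Propositional tautologies and true statements about $\mathbf{x}$ alone cost nothing. It may not introduce new numerical variables. We call such a derivation a *linear case analysis*, and prove two results.

- There are tableaux (1) of polynomial encoding length with a convexity cut of depth 1 that can be found and verified in polynomial time, while every linear case analysis for a cut of depth above $2^{-p}$ has size $2^{\Omega(p)}$ (Theorem 5.2).
- For every fixed $r$ and $\varepsilon>0$, there are infeasible mixed 0-1 systems of polynomial encoding length, with $p$ binary and at most $2p$ continuous variables, for which every case analysis using polynomial inequalities of degree at most $r$ has size at least $2^{(1-\varepsilon)p}$ (Theorem 5.4). Size $2^p$ always suffices.

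Earlier lower bounds restrict the logical form of the proof. They concern sequences of Chvátal–Gomory, split or Lovász–Schrijver inferences [10, 25, 29], or branching trees [9, 14]. Pure 0-1 examples have case analyses of size zero, and the mixed-integer cross-polytope of [9] has one of linear size. For dag-like resolution over cutting planes [22], a recent bound [13] requires omitting upper bounds on the variables. For satisfiability modulo theories, the counting bound of [18] forbids new atoms, whose power is studied in [27]. We know of no earlier superpolynomial bound for bounded mixed 0-1 programs that allows both new inequalities and unrestricted Boolean reasoning. Charging only for non-propositional axioms has a precedent in modal logic [21], and the use of large coefficients has one in resolution over linear equations [24].

Section 2 defines the new admissible functions and treats their deepest cut problem. Section 3 defines case analyses and shows what they include. Section 4 develops the lower bound method, which assigns truth values to inequalities by a majority vote among slightly infeasible points. Section 5 specializes the method to obtain the two theorems.

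## 2 Convexity cuts and skew functions

Following [12], a concave function $f:\mathbb{R}^p\to\mathbb{R}$ is *admissible* for (1) if $f(\bar{\mathbf{x}})>0$ and $f(\mathbf{y})\le0$ for all $\mathbf{y}\in\{0,1\}^p$. Its convexity cut is $\boldsymbol{\alpha}^\top\mathbf{s}\ge1$, where

$$1/\alpha_j=\sup\{t: f(\bar{\mathbf{x}}+t\boldsymbol{\xi}^{(j)})\ge0\},$$

with $\alpha_j=0$ if the supremum is infinite. The *depth* of an inequality $\boldsymbol{\alpha}^\top\mathbf{s}\ge1$ is the 1-norm distance $1/\|\boldsymbol{\alpha}\|_\infty$ from $\mathbf{s}=\mathbf{0}$ to its hyperplane.

We call $f$ *skew* if

$$f(\mathbf{x})=\sum_{i=1}^p\min\{g_i(\mathbf{x}),h_i(\mathbf{x})\} \tag{2}$$

for affine functions $g_i,h_i$ such that

$$\sum_{i=1}^p\big[(1-y_i)g_i(\mathbf{y})+y_ih_i(\mathbf{y})\big]=0\qquad\forall\,\mathbf{y}\in\{0,1\}^p. \tag{3}$$

Condition (3) gives $f(\mathbf{y})\le0$ at binary points. Thus a skew function with $f(\bar{\mathbf{x}})>0$ is admissible, and we call its cut a *skew cut*.

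**Example 2.1.** If each $g_i$ is a multiple of $x_i$ and each $h_i$ is a multiple of $1-x_i$, then (3) holds term by term. We call these functions *separable*; they include the class (18) of [12]. Taking $g_i=x_i$ and $h_i=1-x_i$ gives the octahedron of [2]. If $S$ is a skew-symmetric matrix, subtracting $(S\mathbf{x})_i$ from each $h_i$ preserves (3), because $\mathbf{y}^\top S\mathbf{y}=0$.

**Remark 2.2.** The general admissible sets of [12] have the form $\{\mathbf{x}:\mathbf{d}(\mathbf{y})^\top(\mathbf{x}-\mathbf{y})\ge0\ \forall\mathbf{y}\}$. For a skew function, the set $\{f\ge0\}$ has this form with $\mathbf{d}(\mathbf{y})=\sum_i[(1-y_i)\nabla g_i+y_i\nabla h_i]$. Thus all rows are used, but $\mathbf{d}(\cdot)$ is affine. The cancellation in (3) is the one behind the $N$ operator of Lovász and Schrijver [23].

Given $\boldsymbol{\alpha}\ge\mathbf{0}$, put

$$\begin{aligned}\gamma_{i0}&=\min\{g_i(\bar{\mathbf{x}}),\,h_i(\bar{\mathbf{x}})\},\\ \gamma_{ij}&=\min\{\alpha_jg_i(\bar{\mathbf{x}})+\nabla g_i^\top\boldsymbol{\xi}^{(j)},\ \alpha_jh_i(\bar{\mathbf{x}})+\nabla h_i^\top\boldsymbol{\xi}^{(j)}\}.\end{aligned} \tag{4}$$

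The sum $\sum_i\gamma_{ij}$ equals $\alpha_jf(\bar{\mathbf{x}}+\boldsymbol{\xi}^{(j)}/\alpha_j)$ if $\alpha_j>0$, and the limiting slope of $f$ along the $j$th edge if $\alpha_j=0$. By concavity, a skew $f$ is admissible and has cut coefficients at most $\boldsymbol{\alpha}$ exactly when

$$\sum_i\gamma_{i0}>0,\qquad \sum_i\gamma_{ij}\ge0,\quad j=1,\dots,k. \tag{5}$$

**Lemma 2.3.** *Let $f$ be skew, assume (5), and define the affine functions $\varphi_i(\mathbf{s})=(1-\boldsymbol{\alpha}^\top\mathbf{s})\gamma_{i0}+\sum_js_j\gamma_{ij}$. If $(\mathbf{x},\mathbf{s})$ satisfies the linear constraints of (1) and $\boldsymbol{\alpha}^\top\mathbf{s}<1$, then*

$$\varphi_i(\mathbf{s})\le g_i(\mathbf{x}),\qquad\varphi_i(\mathbf{s})\le h_i(\mathbf{x}),\qquad\sum_i\varphi_i(\mathbf{s})>0 .$$

*In particular, $\boldsymbol{\alpha}^\top\mathbf{s}\ge1$ is valid for (1).*

*Proof.* Every affine $g$ satisfies

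$$g(\mathbf{x})=(1-\boldsymbol{\alpha}^\top\mathbf{s})g(\bar{\mathbf{x}})+\sum_js_j\big(\alpha_jg(\bar{\mathbf{x}})+\nabla g^\top\boldsymbol{\xi}^{(j)}\big).$$

This gives the first two inequalities, and (5) gives the third. Hence $f(\mathbf{x})>0$, so $\mathbf{x}$ is not binary. □

**Proposition 2.4.** *Given a rational tableau and a rational $t>0$, one can decide in polynomial time whether there is a skew cut of depth at least $t$, and if so find one.*

*Proof.* Such a cut exists exactly when some skew function satisfies (5) with all $\alpha_j=1/t$. Treat the $\gamma_{ij}$ and the coefficients of $g_i,h_i$ as unknowns. After replacing $y_i^2$ by $y_i$, condition (3) says that the $1+p+\binom p2$ coefficients of a multilinear quadratic vanish, which is a linear condition. Replace each equation in (4) by two upper bounds on $\gamma_{ij}$, and scale the first inequality of (5) to $\sum_i\gamma_{i0}\ge1$. The result is a linear feasibility problem of polynomial size. Given a solution, each cut coefficient is read from a univariate piecewise-linear function with at most $p+1$ pieces. □

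Bisection on $t$ therefore optimizes the depth over the skew class, within any given range and to any prescribed accuracy.

## 3 A general description of disjunctive reasoning: case analyses

Consider $p$ binary variables $\mathbf{x}$ and $n$ continuous variables $\mathbf{w}$. Fix $r\ge1$. Let $\mathcal{P}$ be the space of real polynomials in $(\mathbf{x},\mathbf{w})$ of degree at most $r$, and let $D=\binom{p+n+r}{r}$ be its dimension.

A *literal* is an inequality $F\ge0$ or $F>0$ with $F\in\mathcal{P}$. The literals $F\ge0$ and $-F>0$ are each other's *negation*. An equation stands for two literals. A *valuation at* $\mathbf{y}\in\{0,1\}^p$ labels every literal true or false, subject to only two rules:

- A literal and its negation receive opposite labels.
- A literal not involving $\mathbf{w}$ is true exactly when $\mathbf{y}$ satisfies it.

A *conflict* is a finite set of literals of one of the following kinds.

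- **(C1)** Its polynomials satisfy an identity $\lambda_0+\sum_F\lambda_FF=0$ with nonnegative multipliers, where $\lambda_0$ or the multiplier of some strict literal is positive.
- **(C2)** It has at most three literals, and they have no common solution in $\{0,1\}^p\times\mathbb{R}^n$.

For $r=1$, Farkas' lemma in Motzkin's form says that the conflicts (C1) are exactly the infeasible linear systems. The purpose of (C2) is to allow multiplication when $r>1$. Allowing it for $r=1$ as well only strengthens the lower bounds.

A valuation *avoids* a conflict if it makes at least one of its literals false. A *case analysis of degree $r$* refuting a system $\Sigma$ of literals is a list of conflicts such that no valuation makes all of $\Sigma$ true while avoiding every listed conflict. Its *size* is the number of conflicts, and it is *linear* if $r=1$. It *derives* a literal from $\Sigma$ if it refutes $\Sigma$ together with the negation of that literal.

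A mixed 0-1 solution of $\Sigma$ defines a valuation that avoids all conflicts, so case analyses are sound. An infeasible linear system $\Sigma$ is always refuted by the $2^p$ conflicts $\Sigma\cup\{\mathbf{x}=\mathbf{y}\}$. Note that nothing is charged for checking that a list of conflicts is a case analysis.

**Example 3.1.** Take $t$ polyhedra in $\mathbf{x}$-space that cover $\{0,1\}^p$, and a cut valid on the intersection of the current relaxation with each of them. The relaxation, one polyhedron and the negated cut form a conflict. A valuation that makes the relaxation true and avoids these $t$ conflicts makes the cut true. Thus a split or mixed-integer Gomory cut costs two conflicts, and a variable-pair cut from Section 4.2 of [12] costs four.

In a branch-and-cut tree, add one conflict for each leaf. Branching, on such a disjunction or on an arbitrary hyperplane in $(\mathbf{x},\mathbf{w})$, is free. Indeed, a valuation making $\Sigma$ true and avoiding the whole list could be followed from the root to a leaf with all constraints true, contradicting the conflict of that leaf.

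**Example 3.2.** Consider a separable cut from any basis of the current relaxation. Let $\mathcal{B}$ consist of the constraints defining the cone, together with $\boldsymbol{\alpha}^\top\mathbf{s}<1$. By Lemma 2.3, the sets

$$\mathcal{B}\cup\{x_i=0,\ \varphi_i>0\},\qquad \mathcal{B}\cup\{x_i=1,\ \varphi_i>0\},\qquad \mathcal{B}\cup\{\varphi_1\le0,\dots,\varphi_p\le0\}$$

are conflicts. These $2p+1$ conflicts derive the cut. This is an instance of the verification scheme of Dey and Pokutta [11].

**Example 3.3.** Suppose the lines of a proof are Boolean combinations of linear inequalities. Sound propositional inferences preserve truth under every valuation, however often lines are reused. The same holds for abbreviations of formulas, provided they are not used as numerical variables. Rounding an inequality in $\mathbf{x}$ alone is also free. Only linear inferences need conflicts, one for each inequality inferred.

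Hence a proof with $N$ lines gives a linear case analysis of size $O(N)$ in each of the following systems: dag-like resolution over cutting planes [22], the certificate format of [7], resolution modulo linear real arithmetic with new atoms [27], and extended Frege with Farkas clauses as axioms.

**Example 3.4.** Suppose $G=Z+\sum_tH_t$, where $Z$ vanishes on $\{0,1\}^p\times\mathbb{R}^n$, each $H_t$ is a square times a product of nonconstant polynomials already known to be nonnegative, and all terms lie in $\mathcal{P}$. By Carathéodory's theorem, at most $D$ terms $H_t$ are needed. Each inequality $H_t\ge0$ follows, one factor at a time, from at most $r+1$ conflicts (C2). So $G\ge0$ costs at most $(r+1)D+2$ conflicts. This covers Lovász–Schrijver and other sum-of-squares inferences of degree at most $r$ [17, 23], with nonlinear intermediate inequalities and arbitrary case distinctions on them.

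## 4 Valuations obtained by majority vote

We will construct one valuation for each $\mathbf{y}$, in such a way that any given conflict is avoided by almost all of them. This counting scheme is in the spirit of the approximation method [26].

Let $n\ge3$ be odd. Suppose we are given functions $\chi_l:\{0,1\}^p\to\{0,1\}$ and pairs of distinct indices $i_l,j_l\in\{1,\dots,n\}$, for $l=1,\dots,m$. For a parameter vector $\boldsymbol{\theta}$, put

$$\mathbf{w}(\mathbf{y})=\sum_{l=1}^m\theta_l\,\chi_l(\mathbf{y})\,\big(\mathbf{e}^{(i_l)}-\mathbf{e}^{(j_l)}\big), \tag{6}$$

where $\mathbf{e}^{(i)}$ is a unit vector. The components of $\mathbf{w}(\mathbf{y})$ always sum to zero.

For $L\subseteq\{0,1\}^p$ and $F\in\mathcal{P}$, let $F|_L$ be the function $\mathbf{y}\mapsto F(\mathbf{y},\mathbf{w}(\mathbf{y}))$ on $L$. Define

$$\mathcal{P}(L)=\{F|_L:F\in\mathcal{P}\},\qquad \mathcal{I}(L)=\{F\in\mathcal{P}:F|_L=0\},\qquad \Delta_{ij}=\frac{\partial}{\partial w_i}-\frac{\partial}{\partial w_j}.$$

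Both spaces have dimension at most $D$. We use the constants

$$R=2rD\,2^{(p+1)D},\qquad U=mR,\qquad\Gamma=rD\cdot D!\,U^{rD},\qquad\delta=2^{-p-2}/\Gamma .$$

For fixed $r$, their encoding lengths are polynomial in $p$, $n$ and $\log m$.

**Lemma 4.1.** *At least half of the vectors $\boldsymbol{\theta}\in\{1,\dots,R\}^m$ have the following property: for every $L$, every $F\in\mathcal{I}(L)$ and every $l$, the function $\chi_l\cdot(\Delta_{i_lj_l}F)|_L$ belongs to $\mathcal{P}(L)$.*

*Proof.* See Appendix A. □

Fix such a $\boldsymbol{\theta}$. All coordinates of $(\mathbf{y},\mathbf{w}(\mathbf{y}))$ are then integers of absolute value at most $U$. With each $\mathbf{y}$ associate the $n$ points

$$\mathbf{q}_j(\mathbf{y})=\big(\mathbf{y},\ \mathbf{w}(\mathbf{y})-\delta\mathbf{e}^{(j)}\big),\qquad j=1,\dots,n. \tag{7}$$

The *majority valuation* at $\mathbf{y}$ makes a literal true when it holds at more than half of these points. It is a valuation because $n$ is odd and all the points have $\mathbf{x}=\mathbf{y}$.

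We call a nonempty set $A\subseteq\{0,1\}^p$ *flat along* $J\subseteq\{1,\dots,n\}$ if $\Delta_{ij}F\in\mathcal{I}(A)$ for all $F\in\mathcal{I}(A)$ and $i,j\in J$. On such a set, the perturbations indexed by $J$ are almost interchangeable, whatever the coefficients of the polynomial:

**Lemma 4.2.** *If $A$ is flat along $J$, then for all $i,j\in J$ and $F\in\mathcal{P}$,*

$$\max_{\mathbf{y}\in A}\big|F(\mathbf{q}_i(\mathbf{y}))-F(\mathbf{q}_j(\mathbf{y}))\big|\ \le\ 2^{-p-1}\max_{\mathbf{y}\in A}\big|F(\mathbf{q}_j(\mathbf{y}))\big| .$$

*Proof.* See Appendix B. □

**Corollary 4.3.** *Let $A$ be flat along $J$. Fix $j\in J$, and define the linear functional $\Lambda(F)=\sum_{\mathbf{y}\in A}F(\mathbf{q}_j(\mathbf{y}))$. If for each $\mathbf{y}\in A$ there is an $i\in J$ with $F(\mathbf{q}_i(\mathbf{y}))\ge0$, then $\Lambda(F)\ge0$. The same statement holds with both inequalities strict.*

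*Proof.* Let $\mu=\max_{\mathbf{y}\in A}|F(\mathbf{q}_j(\mathbf{y}))|$. By Lemma 4.2, every summand of $\Lambda(F)$ is at least $-2^{-p-1}\mu$. Hence some summand equals $\mu$. Since $|A|\le2^p$, we get $\Lambda(F)\ge\mu/2$.

If $\mu=0$, then Lemma 4.2 gives $F(\mathbf{q}_i(\mathbf{y}))=0$ for all $\mathbf{y}\in A$ and $i\in J$. So the strict hypothesis forces $\mu>0$. □

We call $L\subseteq\{0,1\}^p$ *wide* if it has a nonempty subset that is flat along some $J$ with $|J|>2n/3$.

**Proposition 4.4.** *Suppose every subset of $\{0,1\}^p$ with more than $Q$ elements is wide. Then any list of fewer than $2^p/(3Q)$ conflicts is avoided entirely by some majority valuation.*

*Proof.* Fix a conflict, and let $L$ be the set of $\mathbf{y}$ whose majority valuation makes all its literals true. It suffices to show that $|L|\le3Q$.

Suppose the conflict is of kind (C1) and $L$ is wide, with subset $A$ and index set $J$. Every majority of the indices meets $J$. By Corollary 4.3, one functional $\Lambda$ is nonnegative on all polynomials of the conflict and positive on those of its strict literals. Also $\Lambda(1)>0$. Applying $\Lambda$ to the identity in (C1) gives a contradiction, so $|L|\le Q$.

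For kind (C2), call $\mathbf{y}$ *divided* on a literal if the literal and its negation each hold for at least $n/3$ of the points (7). Suppose the set of such $\mathbf{y}$ were wide, with subset $A$ and index set $J$. For each $\mathbf{y}\in A$, the set $J$ would meet both groups of indices. Writing the two literals as $F\ge0$ and $-F>0$, Corollary 4.3 would give both $\Lambda(F)\ge0$ and $\Lambda(-F)>0$. Hence at most $Q$ vectors are divided on any literal.

If some $\mathbf{y}\in L$ were divided on no literal of the conflict, each literal would fail at fewer than $n/3$ of the points (7). Some point would then satisfy all of them, contrary to (C2). Thus $|L|\le3Q$. □

## 5 Specialization to two families of mixed 0-1 programs

It remains to choose the functions $\chi_l$ so that all large sets are wide, and so that few linear inequalities enforce $\mathbf{w}\ge\mathbf{w}(\mathbf{x})$ for binary $\mathbf{x}$. The first choice below yields a simplex tableau. The second works for every fixed degree.

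### 5.1 A skew cut with no short linear case analysis

Let $n\ge241$ be odd. Apply Section 4 with $r=1$, with $n$ binary and $n$ continuous variables, and with one function $y_iy_j$ for each pair of indices $i<j$. Here $D=2n+1$. Let $S$ be the skew-symmetric matrix with $S_{ij}=\theta_{ij}$ for $i<j$. Then (6) becomes

$$w_i(\mathbf{y})=y_i\,(S\mathbf{y})_i .$$

**Lemma 5.1.** *Every $L\subseteq\{0,1\}^n$ with $|L|>2^{15n/16}$ is wide.*

*Proof.* We begin with the usual count of standard monomials. Order the sets $B\subseteq\{1,\dots,n\}$ by $\sum_{i\in B}2^i$. Call $B$ *redundant* if, as a function on $L$, the monomial $\prod_{i\in B}y_i$ is a linear combination of the monomials of earlier sets. The monomials of the nonredundant sets form a basis of $\mathbb{R}^L$, so there are $|L|$ of them. Multiplying a relation for $B$ by variables outside $B$ shows that every superset of a redundant set is redundant.

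Take a maximal family of disjoint redundant two-element sets, say $t$ of them. A nonredundant set contains none of these, so $|L|\le2^n(3/4)^t$. Since $\log_2(4/3)>2/5$, we obtain $t<5n/32$. The set $H$ of indices not covered by the family therefore has $|H|>11n/16$. By maximality, all pairs in $H$ are nonredundant, so their products $y_iy_j$ are linearly independent on $L$.

Call $i$ and $j$ *equivalent* if $w_i$ and $w_j$ have equal coefficients in every $F\in\mathcal{I}(L)$. If they are not equivalent, then some $\Delta_{ij}F$ is a nonzero constant, and Lemma 4.1 puts $y_iy_j$ in $\mathcal{P}(L)$. Hence at most $2n+1$ pairs in $H$ are inequivalent.

Since $2(2n+1)/|H|<6$, some index in $H$ is equivalent to all but at most five members of $H$. Its equivalence class $J$ has

$$|J|>11n/16-5>2n/3,$$

and $L$ itself is flat along $J$. □

**Theorem 5.2.** *For every even $p\ge242$, there is a rational tableau (1) with $k=2p-1$, with $\bar{\mathbf{x}}\in[\frac13,\frac23]^p$, and with encoding length polynomial in $p$, that has a nonbasic variable $z$ with the following properties.*

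*(a) The inequality $z\ge1$ is a skew cut of depth 1, and the minimum of $z$ over (1) is 1.*

*(b) Let $\Sigma$ consist of the linear constraints of (1) and the bounds $\mathbf{0}\le\mathbf{x}\le\mathbf{1}$. Every linear case analysis that derives from $\Sigma$ either $z>0$ or an inequality $\boldsymbol{\alpha}^\top\mathbf{s}\ge1$ of depth greater than $2^{-p}$ has size at least $\frac13\,2^{(p-1)/16}$.*

*Proof.* Let $n=p-1$, and take $S$, $R$ and $\delta$ as above. Put $M=4nR$ and $\rho=3Mn\,2^p$. The absolute row sums of $S$ are at most $M/4$.

In this proof the binary variables are $x_0$ and $\mathbf{x}=(x_1,\dots,x_n)$. The nonbasic variables are $\mathbf{s}=(\mathbf{u},\mathbf{v},z)\in\mathbb{R}_+^{2n+1}$, and the equations are

$$(2MI+S)\mathbf{x}=M\mathbf{1}+\rho(\mathbf{u}-\mathbf{v}), \tag{8}$$

$$Mn(x_0-1)=\delta(1-z)+\sum_{i=1}^n(\rho u_i-Mx_i). \tag{9}$$

The matrix $2MI+S$ is invertible, so solving for the binary variables gives a tableau of polynomial encoding length. At $\mathbf{s}=\mathbf{0}$ we have $\bar{\mathbf{x}}=\frac12\mathbf{1}-S\bar{\mathbf{x}}/(2M)$, which implies $|\bar x_i-\frac12|\le\frac1{14}$ for $i\ge1$. Equation (9) then gives $\bar x_0\in[\frac13,\frac23]$.

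If we write $\mathbf{w}=\rho\mathbf{u}-M\mathbf{x}$, equations (8) and (9) become

$$\rho\mathbf{u}=\mathbf{w}+M\mathbf{x},\qquad\rho\mathbf{v}=\mathbf{w}-S\mathbf{x}+M(\mathbf{1}-\mathbf{x}), \tag{10}$$

$$Mn(x_0-1)=\delta(1-z)+\mathbf{1}^\top\mathbf{w}. \tag{11}$$

At $(\mathbf{x},\mathbf{w})=(\mathbf{y},\mathbf{w}(\mathbf{y}))$, formula (10) gives

$$(\rho u_i,\rho v_i)=\begin{cases}(0,\ M-(S\mathbf{y})_i),&y_i=0,\\ (M+(S\mathbf{y})_i,\ 0),&y_i=1.\end{cases} \tag{12}$$

These numbers lie in $[0,2M]$.

To prove (a), take

$$f(x_0,\mathbf{x})=\min\{Mnx_0,\ Mn(x_0-1)\}+\sum_{i=1}^n\min\{Mx_i,\ M(1-x_i)-(S\mathbf{x})_i\}.$$

This function is skew by Example 2.1. By (10) and (11), on the tableau it equals

$$\delta(1-z)+\rho\sum_{i=1}^n\min\{u_i,v_i\}.$$

It has the value $\delta>0$ at the vertex and along the edges of all $u_i$ and $v_i$. On the remaining edge it vanishes at $z=1$. Its cut is therefore $z\ge1$. By (11) and (12), the choice $x_0=z=1$, $(\mathbf{x},\mathbf{w})=(\mathbf{y},\mathbf{w}(\mathbf{y}))$ is feasible for every binary $\mathbf{y}$, so the minimum of $z$ is 1.

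To prove (b), let $\Phi$ be the affine map that sends $(\mathbf{x},\mathbf{w})$ to the point with the same $\mathbf{x}$, with $x_0=1$ and $z=0$, and with $\mathbf{u},\mathbf{v}$ given by (10). Consider a point $\Phi(\mathbf{q}_j(\mathbf{y}))$. It satisfies the tableau equations, since $\mathbf{1}^\top\mathbf{w}=-\delta$. By (12), it satisfies every other constraint of $\Sigma$ except possibly $u_j\ge0$ and $v_j\ge0$. It also has

$$\|\mathbf{s}\|_1\le(2Mn+2\delta)/\rho\le2^{-p}.$$

Thus it satisfies $z\le0$, and it satisfies $\boldsymbol{\alpha}^\top\mathbf{s}<1$ whenever $\|\boldsymbol{\alpha}\|_\infty<2^p$.

Now take any list of fewer than $\frac132^{n/16}$ conflicts in the tableau variables. Composition with $\Phi$ turns them into conflicts in $(\mathbf{x},\mathbf{w})$. By Lemma 5.1 and Proposition 4.4, the majority valuation at some $\mathbf{y}$ avoids all of these. Give each tableau literal the label of its composition with $\Phi$. This is a valuation at $(1,\mathbf{y})$ that avoids the original list.

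Each literal of $\Sigma$ holds at $n-1$ or more of the points $\Phi(\mathbf{q}_j(\mathbf{y}))$, and the negation of the desired conclusion holds at all of them. All these literals are therefore true. So the list does not derive the conclusion. □

**Remark 5.3.** On this tableau, Proposition 2.4 with $t=1$ returns a cut of depth at least 1 in polynomial time. The methods of Examples 3.1–3.3, in any combination, need exponential size even to raise the bound on $z$ above zero. The restriction to linear inequalities is necessary for this tableau. Multiplying $\rho u_i\ge0$ by $1-x_i$ and $\rho v_i\ge0$ by $x_i$, and summing, gives $\mathbf{1}^\top\mathbf{w}\ge0$ for binary $\mathbf{x}$.

### 5.2 A nearly optimal bound for every fixed degree

To handle polynomial inequalities, we use many more parameters than there are monomials. The construction is a numerical analogue of the parity formulas on expander graphs in [31].

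**Theorem 5.4.** *Fix $r\ge1$ and $\varepsilon\in(0,1)$. For every sufficiently large $p$, there is a linear system $\Sigma$ with $p$ binary variables, at most $2p$ continuous variables and no mixed 0-1 solution, such that every case analysis of degree $r$ refuting $\Sigma$ has size at least $2^{(1-\varepsilon)p}$. The encoding length of $\Sigma$ is bounded by a polynomial in $p$ that depends on $r$ and $\varepsilon$.*

*Proof.* Let $n$ be the least odd square with $n\ge p$. We use the Margulis expanders [20, Section 8]: there is an absolute constant $c>0$ such that, for every square $n$, some multigraph on $n$ vertices has maximum degree at most 8 and at least $c|X|$ edges leaving each vertex set $X$ with $|X|\le n/2$. Discard its loops.

Deleting fewer than $cn/3$ edges leaves a component with more than $2n/3$ vertices. Otherwise some union of components would have between $n/3$ and $2n/3$ vertices, contradicting expansion.

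Put $\eta=\varepsilon/3$ and $b=\lceil2\eta^{-2}\log_2(2D^2)\rceil=O(\log p)$. Assign to each edge $e$ a set $B_e\subseteq\{1,\dots,p\}$ of size $b$, so that the following holds:

$$\text{if }|H|\ge\eta p,\text{ then fewer than }cn/3\text{ edges have }|B_e\cap H|<\eta b/2. \tag{13}$$

Such sets exist. Choose them independently and uniformly. For fixed $e$ and $H$, Hoeffding's inequality for sampling without replacement [19] bounds the probability of $|B_e\cap H|<\eta b/2$ by $\exp(-\eta^2b/2)\le1/p$. There are at most $4n$ edges, so (13) fails with probability at most $2^p\,2^{4n}p^{-cn/3}$. This is less than 1 for large $p$.

For each edge $e$ and pattern $\mathbf{a}\in\{0,1\}^{B_e}$, let $\chi_{e,\mathbf{a}}(\mathbf{y})$ indicate that $\mathbf{y}$ agrees with $\mathbf{a}$ on $B_e$. Associate with it the two endpoints of $e$, and define $\mathbf{w}(\mathbf{y})$ as in Section 4. Then $w_j(\mathbf{y})$ depends only on the coordinates in the set $C_j=\bigcup_{e\ni j}B_e$, which has size at most $8b$. Let $\Sigma$ consist of $\mathbf{0}\le\mathbf{x}\le\mathbf{1}$ and

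$$w_j\ge w_j(\mathbf{a})-2U\Big(\sum_{i\in C_j:\,a_i=0}x_i+\sum_{i\in C_j:\,a_i=1}(1-x_i)\Big),\qquad j=1,\dots,n,\quad \mathbf{a}\in\{0,1\}^{C_j}, \tag{14}$$

$$\mathbf{1}^\top\mathbf{w}\le-\delta. \tag{15}$$

This system has polynomial encoding length. For binary $\mathbf{x}$, the inequalities (14) force $\mathbf{w}\ge\mathbf{w}(\mathbf{x})$, which contradicts (15). On the other hand, $\mathbf{q}_j(\mathbf{y})$ satisfies all of $\Sigma$ except possibly the inequalities (14) with index $j$. Hence every majority valuation makes $\Sigma$ true.

We claim that every $L$ with $|L|>2^{2\eta p}$ is wide. Proposition 4.4 then gives the lower bound $\frac132^{(1-2\eta)p}$, which exceeds $2^{(1-\varepsilon)p}$ for large $p$.

To prove the claim, we first make a density-restoring restriction, as in [16]. Choose a set $T$ of coordinates and an assignment to them that maximize $|A_0|\,2^{\eta|T|}$, where $A_0$ is the set of points of $L$ agreeing with the assignment. Let $H$ be the complement of $T$. Comparison with $T=\emptyset$ gives

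$$2^{2\eta p}<|L|\le|A_0|\,2^{\eta|T|}\le2^{|H|+\eta p},$$

so $|H|>\eta p$. Call an edge $e$ *good* if $|B_e\cap H|\ge\eta b/2$. By (13), the good edges have a connected component whose vertex set $J$ satisfies $|J|>2n/3$. For a good edge, comparison with $T\cup B_e$ shows that each pattern on $B_e$ occurs in at most

$$|A_0|\,2^{-\eta^2b/2}\le|A_0|/(2D^2) \tag{16}$$

points of $A_0$.

Start with $A=A_0$, and repeat the following step as long as possible. Find a good edge $e$, with endpoints $i,j$, and a polynomial $F\in\mathcal{I}(A)$ such that $G=\Delta_{ij}F\notin\mathcal{I}(A)$. Delete from $A$ all points where $G|_A\ne0$.

Consider one step, before the deletion. By Lemma 4.1, the functions $\chi_{e,\mathbf{a}}\,G|_A$ all lie in $\mathcal{P}(A)$. They have disjoint supports, so at most $D$ of them are nonzero. By (16), the step deletes at most $|A_0|/(2D)$ points.

After the deletion $G$ belongs to $\mathcal{I}(A)$, so the dimension of $\mathcal{I}(A)$ has increased. There are therefore at most $D$ steps, and at least half of $A_0$ survives.

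At the end, $\mathcal{I}(A)$ is closed under $\Delta_{ij}$ for every good edge. Summing these operators along paths shows that $A$ is flat along $J$. This proves the claim. □

**Remark 5.5.** The numbers in both constructions have polynomially many digits but are very large. After clearing denominators, they can be generated by polynomially many auxiliary continuous variables linked by doubling equations, leaving only coefficients in $\{0,\pm1,\pm2\}$. Each auxiliary variable is an affine function of the original ones. Substituting for it, as we did with $\Phi$, shows that the lower bounds persist for the rewritten systems.

**Remark 5.6.** The theorems give no bound for pure 0-1 programs or for propositional Frege systems, since reasoning about binary variables alone is free here. Nor do they cover arbitrary extended formulations: with new variables for the functions $\chi_l(\mathbf{x})$, the identity $\mathbf{1}^\top\mathbf{w}(\mathbf{x})=0$ becomes linear. Finally, the results concern the worst case, and the value of skew cuts on practical instances remains to be tested.

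## References

[1] E. Balas. Intersection cuts — a new type of cutting planes for integer programming. *Operations Research*, 19:19–39, 1971.

[2] E. Balas, V. J. Bowman, F. Glover, and D. Sommer. An intersection cut from the dual of the unit hypercube. *Operations Research*, 19:40–44, 1971.

[3] E. Balas and T. Kis. On the relationship between standard intersection cuts, lift-and-project cuts, and generalized intersection cuts. *Mathematical Programming*, 160:85–114, 2016.

[4] A. Basu, P. Bonami, G. Cornuéjols, and F. Margot. On the relative strength of split, triangle and quadrilateral cuts. *Mathematical Programming*, 126:281–314, 2011.

[5] A. Basu and S. Sankaranarayanan. Can cut generating functions be good and efficient? arXiv:1803.00667, 2018.

[6] A. Bhardwaj and V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169, 2026.

[7] K. K. H. Cheung, A. Gleixner, and D. E. Steffy. Verifying integer programming results. In *Integer Programming and Combinatorial Optimization*, 2017.

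[8] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

[9] D. Dadush and S. Tiwari. On the complexity of branching proofs. arXiv:2006.04124, 2020.

[10] S. Dash. On the complexity of cutting-plane proofs using split cuts. *Operations Research Letters*, 38:109–114, 2010.

[11] S. S. Dey and S. Pokutta. Design and verify: a new scheme for generating cutting-planes. *Mathematical Programming*, 145:199–222, 2014.

[12] J. Eckstein and M. Nediak. Depth-optimized convexity cuts. RUTCOR Research Report 23-2003, Rutgers University, 2003.

[13] Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP) are polynomially equivalent. arXiv:2612.38111, 2026.

[14] M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.

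[15] F. Glover. Convexity cuts and cut search. *Operations Research*, 21:123–134, 1973.

[16] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45:1835–1869, 2016.

[17] D. Grigoriev, E. A. Hirsch, and D. V. Pasechnik. Complexity of semialgebraic proofs. *Moscow Mathematical Journal*, 2:647–679, 2002.

[18] L. Hadarean, A. Horn, and T. King. A concurrency problem with exponential DPLL(T) proofs. In *Workshop on Satisfiability Modulo Theories*, 2015.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[20] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561, 2006.

[21] P. Hrubeš. Lower bounds for modal logics. *Journal of Symbolic Logic*, 72:941–958, 2007.

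[22] J. Krajíček. Discretely ordered modules as a first-order extension of the cutting planes proof system. *Journal of Symbolic Logic*, 63:1582–1596, 1998.

[23] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1:166–190, 1991.

[24] F. Part and I. Tzameret. Resolution with counting: dag-like lower bounds and different moduli. *Computational Complexity*, 30, 2021.

[25] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62:981–998, 1997.

[26] A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady*, 31:354–357, 1985.

[27] R. Robere, A. Kolokolova, and V. Ganesh. The proof complexity of SMT solvers. In *Computer Aided Verification*, 2018.

[28] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27:701–717, 1980.

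[29] K. Sheshadri. Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471, 2026.

[30] H. Tuy. Concave programming under linear constraints. *Soviet Mathematics*, 5:1437–1440, 1964.

[31] A. Urquhart. Hard examples for resolution. *Journal of the ACM*, 34:209–219, 1987.

## A Proof of Lemma 4.1

Let $V(\boldsymbol{\theta})$ be the $2^p\times D$ matrix whose row $\mathbf{y}$ lists the values at $(\mathbf{y},\mathbf{w}(\mathbf{y}))$ of all monomials of degree at most $r$. Its entries are polynomials of degree at most $r$ in $\boldsymbol{\theta}$. It has at most $2^{pD}2^D$ minors, each of degree at most $rD$.

By the Schwartz–Zippel lemma [28], a nonzero polynomial of degree at most $rD$ vanishes on at most a fraction $rD/R$ of $\{1,\dots,R\}^m$. By the choice of $R$, at least half of these vectors are zeros of no minor that is nonzero as a polynomial. Let $\boldsymbol{\theta}$ be such a vector.

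For a set $L$, let $V_L$ be the submatrix formed by the rows in $L$. The kernel of $V_L(\boldsymbol{\theta})$ is $\mathcal{I}(L)$, and its range is $\mathcal{P}(L)$. Its rank is the largest attained by any real parameter vector, so the rank of $V_L(\boldsymbol{\theta}')$ is constant for $\boldsymbol{\theta}'$ near $\boldsymbol{\theta}$. The orthogonal projection $\Pi(\boldsymbol{\theta}')$ onto the kernel is therefore differentiable there.

Take $F\in\mathcal{I}(L)$, so that $\Pi(\boldsymbol{\theta})F=F$. Differentiating $V_L(\boldsymbol{\theta}')\Pi(\boldsymbol{\theta}')F=0$ with respect to the $l$th parameter at $\boldsymbol{\theta}$ gives

$$\frac{\partial V_L}{\partial\theta_l}F=-V_L(\boldsymbol{\theta})\,\frac{\partial\Pi}{\partial\theta_l}F\ \in\ \mathcal{P}(L).$$

By (6) and the chain rule, the left side is $\chi_l\cdot(\Delta_{i_lj_l}F)|_L$. □

## B Proof of Lemma 4.2

Write $\|G\|=\max_{\mathbf{y}\in A}|G(\mathbf{y},\mathbf{w}(\mathbf{y}))|$ and $\Delta=\Delta_{ji}$. We first show that

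$$\|\Delta G\|\le\Gamma\|G\|\qquad\forall\,G\in\mathcal{P}. \tag{17}$$

Choose a nonsingular submatrix of $V_A(\boldsymbol{\theta})$ of maximum order. There is a polynomial $G'$, using only the monomials of its columns, with $G'|_A=G|_A$. The submatrix has integer entries of absolute value at most $U^r$, and its determinant is a nonzero integer. By Cramer's rule, each coefficient of $G'$ has absolute value at most $D!\,U^{r(D-1)}\|G\|$.

Every monomial $\pi\in\mathcal{P}$ satisfies $\|\Delta\pi\|\le rU^{r-1}$. Summing over at most $D$ monomials gives $\|\Delta G'\|\le\Gamma\|G\|$. Since $G-G'\in\mathcal{I}(A)$ and $A$ is flat along $J$, we have $(\Delta G)|_A=(\Delta G')|_A$. This proves (17).

Now apply (17) repeatedly, starting with $G(\mathbf{x},\mathbf{w})=F(\mathbf{x},\mathbf{w}-\delta\mathbf{e}^{(j)})$. Here $\|G\|=\max_{\mathbf{y}\in A}|F(\mathbf{q}_j(\mathbf{y}))|$, and Taylor's formula gives

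$$F(\mathbf{q}_i(\mathbf{y}))-F(\mathbf{q}_j(\mathbf{y}))=\sum_{t=1}^r\frac{\delta^t}{t!}\,(\Delta^tG)(\mathbf{y},\mathbf{w}(\mathbf{y})).$$

For $\mathbf{y}\in A$, the right side has absolute value at most

$$\sum_{t\ge1}(\delta\Gamma)^t\|G\|\le2\delta\Gamma\|G\|=2^{-p-1}\|G\|. \qquad\square$$
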